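# Sharp limits for the noise-corrected Langevin algorithm and half-denoising on rough densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise-corrected Langevin algorithm samples from a density using only the score of data corrupted by Gaussian noise of a single variance $\sigma^2$. Its step size cannot be smaller than $\sigma^2/2$, and its original analysis assumes a Lipschitz log-density. We determine how far this assumption can be relaxed. For log-densities with Hölder exponent $\alpha\in[1/3,1)$, the worst-case Wasserstein bias of the smallest step size, known as half-denoising, has exact order $\sigma^{3\alpha-1}$. Just below the exponent $1/3$, half-denoising can converge to an essentially arbitrary wrong distribution as $\sigma\to0$, even with the exact score and infinitely many iterations. We also find the critical exponent for every step size that is a power of $\sigma$. Larger steps raise it, and consistency on every Hölder class requires steps of order $\sigma^{5/2}$, which the algorithm does not permit. The cause is a spurious drift, cubic in the fine structure of the log-density, which we compute in closed form.

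## 1 Introduction

Denoising score matching learns the score of data to which Gaussian noise has been added (Vincent, 2011). Hyvärinen (2024) showed how to use this score, at one noise level $\sigma$, in a Langevin algorithm that corrects for the noise. The correction takes a variance $\sigma^2$ out of the variance $2\mu$ injected by a Langevin step of size $\mu$. It therefore needs $\mu\ge\sigma^2/2$, and the case of equality is called half-denoising.

The justification of the method treats $\mu$ as infinitesimal. This is reasonable for a smooth target. However, the density of the noisy data can vary on the scale $\sigma$, and the constraint forces every step to move a distance at least of that order. If the target has structure at all scales, reducing $\sigma$ never makes the steps short compared with the structure that the chain sees. It is then unclear whether the bias vanishes at all.

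Here, we answer this question for Hölder continuous log-densities, in every dimension and without convexity. We give matching upper and lower bounds on the stationary bias as a function of both $\sigma$ and $\mu$. They show that the bounded-score assumption of Hyvärinen (2024) can be weakened to any Hölder exponent above $1/3$, and no further. We then construct a fixed density, with every exponent below $1/3$, for which half-denoising converges to a prescribed wrong limit. The failure is cured by running the chain with steps of order $\sigma^{5/2}$ and denoising only at the end, and the exponent $5/2$ is optimal.

## 2 Background

### 2.1 Noisy-data score and half-denoising

Let $p$ be a density on $\mathbb R^d$, and let $\gamma_s$ be the density of $\mathcal N(0,s^2I)$. The noisy data have density $p_\sigma=p*\gamma_\sigma$. We write
$$U=\log p_\sigma,\qquad \Psi=\nabla U,$$
and call $\Psi$ the noisy-data score. It is assumed to be known exactly.

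If $\tilde x=x+\sigma n$ with $x\sim p$ and $n$ standard Gaussian, the Tweedie–Miyasawa formula says that $\sigma\Psi(\tilde x)=-\mathbb E\{n\mid\tilde x\}$. Hence the half-denoised point $\tilde x+\frac{\sigma^2}2\Psi(\tilde x)$ is within mean distance $\frac32\sigma\sqrt d$ of $x$. One half-denoising step applied to an *exact* noisy sample is thus consistent for every $p$. The failures below come from the iteration that produces the noisy sample.

### 2.2 Noise-corrected Langevin algorithm

The algorithm of Hyvärinen (2024) is
$$\tilde x_t=x_t+\sigma n_t,\qquad x_{t+1}=\tilde x_t+\mu\Psi(\tilde x_t)+\sqrt{2\mu-\sigma^2}\,n_t',\tag{1}$$
with independent standard Gaussian noises. As observed there, $\tilde x_t$ is an ordinary Langevin chain:
$$\tilde x_{t+1}=\tilde x_t+\mu\Psi(\tilde x_t)+\sqrt{2\mu}\,n_t''.\tag{2}$$
This chain makes sense for every $\mu>0$. Let $\pi$ be its invariant law, and let $\nu$ be the law of
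$$\tilde x+\bar\mu\Psi(\tilde x)+\sqrt{2\bar\mu-\sigma^2}\,n,\qquad \tilde x\sim\pi,\quad\bar\mu=\max(\mu,\sigma^2/2).\tag{3}$$
For $\mu\ge\sigma^2/2$, the law $\nu$ is the long-run law of (1). For smaller $\mu$, it describes the variant that runs (2) and half-denoises once at the end. We measure the bias by the 1-Wasserstein distance $W_1(\nu,p)$.

## 3 Bias of the algorithm on rough densities

### 3.1 Setting

Fix a smooth function $V$ whose derivatives of every positive order are bounded, and such that
$$\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|>0.$$
An example is $V(x)=\sqrt{1+|x|^2}$. Fix also $R,L>0$. For $0<\alpha<1$, let $\mathcal P_\alpha$ consist of the densities $p\propto e^{-V+u}$, where $u$ vanishes outside the ball $B(0,R)$ and
$$\|u\|_\alpha:=\sup|u|+\sup_{0<|x-y|\le1}\frac{|u(x)-u(y)|}{|x-y|^\alpha}\le L.$$
These classes shrink as $\alpha$ grows, and $\alpha=1$ would mean a bounded score. The tails cause no difficulty: for small $\sigma$ and $\mu$, the chain converges to a unique invariant law from every starting point (Lemma 2).

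For a bounded function $h$, we denote by $p^h$ the density proportional to $pe^h$.

### 3.2 Theoretical analysis

#### 3.2.1 Heuristic argument

We begin with a formal calculation that explains the exponents. Let $d=1$, and suppose that $U$ is a small periodic function $W$ with mean zero. Write $\langle\cdot\rangle$ for the spatial mean. Let $M$ be the operator that multiplies frequency $k$ by $m(\mu k^2)$, where $m(z)=z/(e^z-1)$.

On the circle, stationarity of (2) reads
$$\pi''=M\big[(W'\pi)'-\tfrac\mu2(W'^2\pi)''+\cdots\big].$$
Expanding in powers of $W$ gives $\pi=1+MW+\pi_2+\cdots$, where $\pi_2'=M[W'MW-\frac\mu2(W'^2)']$. The mean velocity $\langle W'\pi\rangle$ would be zero for the Langevin diffusion. For the chain, its terms of first and second order vanish, and its term of third order is
$$J[W]=-\langle W'(MW)^2\rangle-\tfrac\mu2\langle W'^2MW'\rangle.\tag{4}$$

Consider a *triad* $W=a_1\cos k_1t+a_2\cos k_2t+a_3\sin k_3t$, with $k_3=k_1+k_2$ and $k_2\ge3k_1>0$. Lemma 7 shows that $J[W]=a_1a_2a_3\,\Gamma_\mu(k_1,k_2)$, where
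$$\Gamma_\mu(k_1,k_2)=\frac{k_1\operatorname{sh}(\mu k_2k_3)+k_2\operatorname{sh}(\mu k_1k_3)-k_3\operatorname{sh}(\mu k_1k_2)}{2\prod_{i=1}^3\operatorname{sh}(\mu k_i^2/2)},\qquad \operatorname{sh}t=\frac{\sinh t}t.\tag{5}$$
This is strictly positive, because $\operatorname{sh}$ is increasing on $(0,\infty)$. The chain therefore drifts steadily through a landscape that is flat on average, as in a ratchet.

A Hölder function can have amplitude $k^{-\alpha}$ at frequency $k$. If $\mu\asymp\sigma^2$ and $k_i\asymp1/\sigma$, the spurious velocity has order $\sigma^{3\alpha-1}$. It competes with the true drift $-\nabla V$ when $\alpha\le1/3$.

#### 3.2.2 Rigorous analysis

Define
$$\mathcal E=\begin{cases}\mu^{(1+\alpha)/2}\,\sigma^{2\alpha-2},&\mu\ge\sigma^2,\\[2pt] \mu^2\,\sigma^{3\alpha-5},&\mu\le\sigma^2.\end{cases}$$
Our first result identifies this as the size of the bias. The proof is in the Appendix.

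**Theorem 1.** *Let $0<\alpha<1$ and $\mathcal E_0>0$. There are $c,C>0$, depending only on $\alpha,d,V,R,L,\mathcal E_0$, such that whenever $0<\sigma,\mu\le c$ and $\mathcal E\le\mathcal E_0$,*
$$c\,\mathcal E-C\sigma^{2\alpha}\ \le\ \sup_{p\in\mathcal P_\alpha}W_1(\nu,p)\ \le\ C\mathcal E+C\sigma^{2\alpha}.$$
*For the noise-corrected algorithm, that is, for $\mu\ge\sigma^2/2$, the terms $\sigma^{2\alpha}$ can be omitted.*

Since $\mathcal E$ increases with $\mu$, half-denoising has the smallest worst-case bias among these step sizes, up to a constant factor. The theorem also determines when the bias vanishes.

**Corollary 1.** *Let $0<\alpha<1$ and $\mu=\lambda\sigma^\theta$, with $\lambda,\theta>0$. Then $\sup_{p\in\mathcal P_\alpha}W_1(\nu,p)\to0$ as $\sigma\to0$ if and only if*
$$\alpha>\alpha_*(\theta):=\begin{cases}(4-\theta)/(4+\theta),&\theta\le2,\\[2pt] (5-2\theta)/3,&\theta\ge2.\end{cases}$$

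*Proof.* If $\alpha>\alpha_*$, then $\mathcal E\to0$. Otherwise $\mathcal P_{\alpha_*}\subset\mathcal P_\alpha$. For the exponent $\alpha_*$ and small $\sigma$, the quantity $\mathcal E$ is a positive constant, so the lower bound applies. $\square$

Algorithm (1) allows only $\theta\le2$, where $\alpha_*\ge1/3$. Consistency on all the classes $\mathcal P_\alpha$ holds exactly when $\theta\ge5/2$.

### 3.3 Special case: Half-denoising with a wrong limit

In Theorem 1, the worst density may depend on $\sigma$. For step sizes proportional to $\sigma^2$, one density suffices for all small noise levels. Below the critical exponent, we can even choose the limit.

**Theorem 2.** *Let $\mu=\lambda\sigma^2$ with $\lambda>0$ fixed. Half-denoising is the case $\lambda=1/2$.*

*(a) For every $\alpha\in[1/3,1)$, there is a $p\in\mathcal P_\alpha$ such that $W_1(\nu,p)\asymp\sigma^{3\alpha-1}$ for all sufficiently small $\sigma$.*

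*(b) Let $w$ be any smooth function with compact support, and let $0<\beta<1/3$ and $\delta>0$. There is a compactly supported $u$, Hölder continuous with every exponent below $1/3$ and with $\|u\|_\beta\le\delta$, such that for $p\propto e^{-V+u}$,*
$$W_1(\nu,p^w)\longrightarrow0\qquad\text{as }\sigma\to0.$$

To interpret (b), take any smooth compactly supported density $\rho$, and put $w=\log(1+N\rho e^V)$. Then $e^{-V+w}=e^{-V}+N\rho$. For large $N$ and small $\delta$, the limit $p^w$ is as close to $\rho$ in total variation as we wish. The true density is meanwhile within a factor $e^{2\delta}$ of the normalized $e^{-V}$ at every point.

The correct limit is obtained if $\mu\to0$ first and $\sigma\to0$ afterwards. The constraint $\mu\ge\sigma^2/2$ rules out this order of limits, and Theorem 2 shows that the order matters.

## 4 Related work and future directions

The closest work is Hyvärinen (2024), which compares one step of (1), started at the target, with one Langevin step that uses the true score. It assumes a bounded score, so our examples do not contradict it, and it computes the stationary law only for Gaussian targets. Beyler and Bach (2025) prove an $O(\sigma^4)$ error for half-denoising under smoothness assumptions, and also study singular targets. Liang (2025) constructs denoisers of higher order. Both start from an exact noisy sample, which excludes the effect studied here.

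The chain (2) also underlies walk-jump sampling (Saremi and Hyvärinen, 2019). Step sizes proportional to $\sigma^2$ are the rule proposed by Song and Ermon (2019) for each level of annealed Langevin sampling.

A Langevin bias of order $\mu$ is classical for smooth targets (Talay and Tubaro, 1990). Recent bounds cover strongly convex potentials with Lipschitz gradient (Pedrotti and Whalley, 2026) and smoothed convex composite potentials (Xin and Zhang, 2026). In our setting, the true score is only a distribution, of regularity $\alpha-1$. Euler schemes for such drifts are studied by De Angelis et al. (2019), Chaparro Jáquez et al. (2023) and, for stable noise, Jourdain and Menozzi (2026). These works give finite-time upper bounds for general drifts, in ranges that require $\alpha>1/2$. The gradient structure allows us to treat every $\alpha\in(0,1)$ at stationarity.

Several ingredients have precedents. The use of Poisson equations to estimate bias follows Mattingly et al. (2010). Katsoulakis et al. (2012) quantify the loss of reversibility under discretization, and Reimann (2002) reviews ratchet currents. The scaling $\sigma^{3\alpha-1}$ is that of the energy flux in Onsager's conjecture (Constantin et al., 1994). Our sums of triads are in the spirit of the example of Eyink (1994) for that flux.

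Our constants depend on the dimension, and we do not treat the endpoints $\alpha=0,1$. When $\mu\ll\sigma^2$, Theorem 1 determines the bias only up to $O(\sigma^{2\alpha})$. The examples are worst cases with carefully aligned phases, and we report no simulations. It would be interesting to find the threshold for random fine structure, where contributions to (4) can cancel.

## 5 Conclusion

The noise correction in (1) ties the step size to the smoothing scale. As a result, the fine structure of the target creates a drift of order $\sigma^{3\alpha-1}$ for half-denoising, and a stronger one for larger steps. Half-denoising is consistent above the Hölder exponent $1/3$, and below it the limit can be essentially arbitrary. Separating the two parameters restores consistency for every exponent, at the cost of steps of order $\sigma^{5/2}$.

## Appendix A. Notation

**Scales.** Put
$$\ell=\max(\sigma,\sqrt\mu),\quad \tau=\mu/\ell^2,\quad G=\sigma^{\alpha-1},\quad \varepsilon=G\ell,\quad \eta=\alpha(1-\alpha)/8.$$
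We speak of *short steps* if $\mu\le\sigma^2$, so that $\ell=\sigma$. Otherwise we speak of *long steps*, and then $\tau=1$. Throughout, $\ell$ is sufficiently small. Under the hypotheses of either theorem,
$$\mathcal E=\tau^2G^2\ell^{1+\alpha},\qquad G\ell^{1+\alpha}\le\sigma^{2\alpha}+\ell^{1-\alpha}\mathcal E,\qquad \ell^\alpha\le\varepsilon\le C\ell^{4\eta}.\tag{6}$$
For the last inequality, note that $\varepsilon\asymp\sigma^\alpha$ if $\ell\asymp\sigma$, and that $\varepsilon^2=\mathcal E\ell^{1-\alpha}$ for long steps.

**Conventions.** Constants are uniform in $\sigma$, $\mu$ and $p\in\mathcal P_\alpha$. Pointwise estimates involving the functions $f$ and $\varphi$ below may also contain a fixed power of $1+|x|$. This factor disappears on integration, because the moments of $\pi$ are uniformly bounded (Lemma 2).

We write $[F]_A$ for the $\alpha$-Hölder seminorm on $A$, and $[F]$ for the seminorm on unit balls. A smooth $F$ is *regular* if
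$$[F]=O(1)\quad\text{and}\quad\nabla^nF=O(\sigma^{\alpha-n})\quad\text{for every }n\ge1.$$
A smooth $f$ is *admissible* if $\sup|\nabla^nf|\le C_n\sigma^{1-n}$ for every $n\ge1$.

For matrices, $S:D=\sum_{l,j}S_{lj}D_{lj}$, $(\nabla\cdot S)_j=\sum_l\partial_lS_{lj}$, and $S^\circ=S-d^{-1}(\operatorname{tr}S)I$. For a vector field, $(\nabla\Phi)_{lj}=\partial_l\Phi_j$.

**Kernels.** Let $M$ be the radial Schwartz function with Fourier transform $m(\mu|\xi|^2)$, and write $MF=M*F$. Define
$$K(z)=-\frac{z}{|\mathbb S^{d-1}|\,|z|^d}\int_{|y|>|z|}M(y)\,dy.$$
This field is odd and is a gradient. For $n=0,1$ and every $N$,
$$|\nabla^nK(z)|\le C_N|z|^{1-d-n}(1+|z|/\sqrt\mu)^{-N}.\tag{7}$$
The divergence theorem gives $\nabla\cdot K=M-\delta_0$. Since $\int zz^TM=\mu I$, it follows that
$$K_i*\partial_jF=K_j*\partial_iF,\qquad K*\Delta F=\nabla(MF-F),\qquad \int z\otimes K=-\tfrac\mu2I.\tag{8}$$
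Taylor's formula and parity give
$$K*F=O(\mu\|\nabla F\|_\infty),\quad K*F-\tfrac\mu2\nabla F=O(\mu^2\|\nabla^3F\|_\infty),\quad MF-F=O(\mu\|\nabla^2F\|_\infty).\tag{9}$$
Using (9) for short steps and $\|K\|_1=O(\ell)$ for long steps, we obtain
$$F=O(A),\ \ \nabla F=O(A/\sigma)\quad\Longrightarrow\quad K*F=O(\tau\ell A).\tag{10}$$
The kernels decay rapidly. Hence these estimates hold at $x$ even if the bounds on $F$ at $y$ contain a polynomial factor in $|y-x|/\ell$.

Finally, define
$$Q_j=\sum_i\Psi_i\,(K_j*\Psi_i),\qquad T_{lj}(x)=-\frac12\int z_lK_j(z)\int_0^1\Psi(x+tz)\cdot\Psi(x+tz-z)\,dt\,dz,$$
$$S_{lj}=MT_{lj}-K_l*Q_j.$$
Lemma 1 shows that $U$ is regular, so $\Psi=O(G)$. Lemma 3 shows that $\nabla\cdot S=Q$ and that, for $n\ge0$,
$$\nabla^nQ=O(\tau G\ell^\alpha\sigma^{-n}),\quad \nabla^nS=O(\tau G\ell^{1+\alpha}\sigma^{-n}),\quad S^\circ=O(\tau^2G\ell^{1+\alpha}),\quad [S]=O(\varepsilon).\tag{11}$$

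## Appendix B. Main proof of Theorem 1

The vector $Q$ is the quadratic part of the discretization error. It can be large, but it is the divergence of a small matrix. We absorb that matrix into a Poisson equation, which leaves a cubic error. The lemmas are proved in Appendix D.

### The test function

Fix a nonzero $w\in C_c^\infty(B(0,R))$. Let $h=\kappa w$, where $\kappa\ge0$ is bounded and will be chosen later, and let $q$ be the density proportional to $p_\sigma e^h$. Take an admissible $f$ with $\int fq=0$. Lemma 4 provides a solution of
$$q^{-1}\nabla\cdot\big(q(I-S)\nabla\varphi\big)=f\tag{12}$$
such that $\varphi$ and $\nabla\varphi$ are $O(1)$ and $\nabla\varphi$ is regular. Put
$$D=\nabla^2\varphi+\Psi\otimes\nabla\varphi,\qquad g=\operatorname{tr}D,\qquad \tilde f=f-\nabla h\cdot(I-S)\nabla\varphi.$$
Then (12) reads
$$g=\tilde f+Q\cdot\nabla\varphi+S:D.\tag{13}$$

The identity $e^{-z}(m(z)+z)=m(z)$ gives $\gamma_{\sqrt{2\mu}}*(M\varphi-\mu\Delta\varphi)=M\varphi$. Applying the stationarity of (2) to the function $M\varphi-\mu\Delta\varphi$, we obtain the exact relation
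$$\int\mathcal L\varphi\,d\pi=0,\qquad \mathcal L\varphi(x):=\Delta\varphi(x)+\frac{M\varphi(x+\mu\Psi(x))-M\varphi(x)}\mu.\tag{14}$$

### Expansion of $\mathcal L\varphi$

We have $\nabla^3M\varphi=O(\ell^{\alpha-2})$. For short steps, this follows from regularity. For long steps, put two derivatives on $M$ and use $[\nabla\varphi]=O(1)$. The remainder in the second-order Taylor expansion of (14) is therefore $O(\mu^2G^3\ell^{\alpha-2})=O(\varepsilon\mathcal E)$. By (8),
$$\mathcal L\varphi=g+\Psi\cdot K*\Delta\varphi+\tfrac\mu2\Psi^T(M\nabla^2\varphi)\Psi+O(\varepsilon\mathcal E).$$

Fix $x$, and write $v=\nabla\varphi(x)$ and $\Phi=\nabla\varphi-v$. Since $\Delta\varphi=g-\Psi\cdot v-\Psi\cdot\Phi$, the first identity in (8) gives, at $x$,
$$\Psi\cdot K*\Delta\varphi=\Psi\cdot K*g-Q\cdot v-\Psi\cdot K*(\Psi\cdot\Phi).$$
Insert (13) for both occurrences of $g$. The terms $Q\cdot v$ outside the convolution cancel, and we get
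$$\mathcal L\varphi=f-\nabla h\cdot\nabla\varphi+\mathcal C+O(\varepsilon\mathcal E+G\ell^{1+\alpha}),\tag{15}$$
where
$$\mathcal C(x)=S^\circ:(\nabla\Phi+\Psi\otimes v)+\Psi\cdot K*(Q\cdot v)+\Big\{\tfrac\mu2\Psi^T(M\nabla\Phi)\Psi-\Psi\cdot K*(\Psi\cdot\Phi)\Big\}.\tag{16}$$
Four terms were placed in the error of (15):

- The term $\nabla h\cdot S\nabla\varphi$ is $O(G\ell^{1+\alpha})$ by (11).
- The term $\Psi\cdot K*\tilde f$ is $O(G\ell^{1+\alpha})$, since $K$ is odd and $[\tilde f]=O(1)$.
- The term $d^{-1}(\operatorname{tr}S)g$ is $O(G\ell^{1+\alpha}+\varepsilon\mathcal E)$, since (13) gives $g=O(1+\tau G\ell^\alpha)$.
- The term $\Psi\cdot K*(Q\cdot\Phi+S:D)$ is $O(\varepsilon\mathcal E)$, by (10) with $A=\varepsilon\tau G\ell^\alpha$.

### The cubic term and the upper bound

The first two terms of (16) are $O(\mathcal E)$ by (10) and (11). It remains to bound the expression in braces.

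For long steps, $M\nabla\Phi=O(\ell^{\alpha-1})$ and $K*(\Psi\cdot\Phi)=O(G\ell^{1+\alpha})$ at $x$. Each term in the braces is then $O(\mathcal E)$.

For short steps, (9) and $\Phi(x)=0$ show that both terms equal
$$\tfrac\mu2\Psi^T(\nabla\Phi)\Psi+O(\mu^2\sigma^{3\alpha-5}).$$
Their difference is again $O(\mathcal E)$.

Thus $\mathcal C=O(\mathcal E)$. Take $h=0$ and integrate (15), using (14). This gives
$$\Big|\int f\,d\pi\Big|=O(\mathcal E+G\ell^{1+\alpha}).$$
Lemma 5 turns this into the same bound on $W_1(\nu,p)$. By (6), the upper bound of Theorem 1 follows.

For the lower bound, we need a multilinear form of this estimate. Define the seminorm
$$\|F\|_x=\sup_y\Big(1+\frac{|y-x|}\ell\Big)^{-3}\Big([F]_{B(y,\ell)}+\max_{1\le n\le4}\sigma^{n-\alpha}|\nabla^nF(y)|\Big).$$
For fixed $v$, expression (16) is the sum of a trilinear form in $(U,U,U)$ and one in $(U,U,\nabla\varphi)$. The estimates just used, including those from Lemma 3, do not require the arguments to be equal. They involve only the Hölder increments and the first four derivatives of each argument, integrated against rapidly decaying kernels. For arbitrary smooth arguments $F_1,F_2,F_3$, each form is therefore bounded by
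$$C(1+|v|)\,\mathcal E\,\|F_1\|_x\|F_2\|_x\|F_3\|_x.\tag{17}$$

### Densities built from triads

Choose $\chi\in C_c^\infty(B(0,R))$ equal to one on the support of $w$. We consider
$$u(y)=\sum_{j=1}^d\ \sum_{\text{triads}}\Big[\chi(y)\big(a_1\cos k_1y_j+a_2\cos k_2y_j\big)+\partial_jw(y)\,a_3\sin k_3y_j\Big],\tag{18}$$
where each triad has $k_3=k_1+k_2$ and positive amplitudes. A choice of three signed frequencies is *resonant* if it is $\pm(k_1,k_2,-k_3)$ from a single triad, up to order. We use two families.

**Family A** has one triad, with $k_1=1/\ell$, $k_2=3/\sigma$ and $a_i=ak_i^{-\alpha}$. Since $k_2\ge3k_1$, every nonresonant sum of three signed frequencies has modulus at least $1/\ell$.

**Family B** is used when $\mu=\lambda\sigma^2$. Its triads have frequencies $(\omega_n,3\omega_n,4\omega_n)$ with $\omega_n\ge1$, and all three amplitudes equal $A_n$. We require two conditions:

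1. $\sum_{\omega_n\in[t,2t]}A_n\le at^{-\alpha}$ for all $t\ge1$.
2. Every nonresonant sum has modulus at least $c\,\omega^{1-\eta}$, where $\omega$ is the smallest $\omega_n$ involved.

In both families, summation over dyadic ranges of frequencies gives $\|u\|_\alpha\le Ca$. From now on we take
$$\kappa=\sum_{\text{triads}}a_1a_2a_3\,e^{-\sigma^2(k_1^2+k_2^2+k_3^2)/2}\,\Gamma_\mu(k_1,k_2).\tag{19}$$

**Proposition 1.** *For either family, if (6) holds and $\kappa$ is bounded, then*
$$W_1(\nu,p^{\kappa w})\le C\big(\ell^{\eta(1-\alpha)}\mathcal E+\sigma^{2\alpha}\big).$$

*Proof.* We evaluate $\int\mathcal C\,d\pi$ in three steps.

*Freezing the envelopes.* Fix $x$. Let $u^x$ be (18) with $\chi$ and $\partial_jw$ replaced by their values at $x$, and write
$$W(y)=u^x*\gamma_\sigma(y)=\sum_jW_j(y_j).$$
By Lemma 6 and (17), we change $\mathcal C(x)$ by only $O(\ell^{2\eta}\mathcal E)$ if we replace $U$ by $W$ and $\Phi_j(y)$ by $-v_j(W_j(y_j)-W_j(x_j))$.

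*Reduction to one dimension.* Make these replacements. By oddness, convolution with $K_l$ annihilates functions of $y_j$ alone when $l\ne j$. On such functions, convolution with $K_j$ is a one-dimensional antisymmetric convolution $\mathcal K$, and $\mathcal KF'=MF-F$. In particular, $Q_j=W_j'(MW_j-W_j)$.

Oddness also shows that $T$ is diagonal, and hence so is $S$. The matrix $\nabla\Phi+\Psi\otimes v$ now has zero diagonal, so the first term of (16) vanishes. The other terms add up to
$$\sum_jv_j\Big[W_j'\,\mathcal K(W_j'MW_j)-W_j'W_j(MW_j-W_j)-\tfrac\mu2W_j'^2MW_j'\Big](x_j).\tag{20}$$
The bracket is a trigonometric series. By antisymmetry of $\mathcal K$, its constant term is
$$-\big\langle W_j'(MW_j-W_j)(MW_j+W_j)\big\rangle-\tfrac\mu2\langle W_j'^2MW_j'\rangle=J[W_j].$$
Only resonant triples contribute to this mean. By Lemma 7, it equals $\kappa\chi(x)^2\partial_jw(x)=\kappa\,\partial_jw(x)$. The resonant part of (20) is thus exactly $\nabla h\cdot\nabla\varphi$.

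*The nonresonant part.* This part is a sum of terms $c_\xi\,\zeta(x)e^{i\xi x_j}$, one for each $j$ and each nonresonant triple. Here $\xi$ is the sum of the signed frequencies, and $\zeta$ is $\partial_j\varphi$ times three envelopes. The function $\zeta$ has compact support and bounded Hölder norm.

A smoothed wave of amplitude $a'$ and frequency $k$ has seminorm $\|\cdot\|_x$ at most
$$Ca'k^\alpha\min(1,k\ell)^{1-\alpha}e^{-\sigma^2k^2/4}.$$
In either family these bounds sum to $O(1)$, and those with $k<\ell^{\eta-1}$ sum to $O(\ell^{\eta(1-\alpha)})$. Applying (17) to each triple gives $\sum|c_\xi|=O(\mathcal E)$. It also shows that the triples containing a frequency below $\ell^{\eta-1}$ contribute $O(\ell^{\eta(1-\alpha)}\mathcal E)$.

Every other nonresonant triple has $|\xi|\ge c\ell^{2\eta-1}$. Choose $s\asymp\ell^{1-3\eta}$ with $s^2\in2\mu\mathbb N$. Lemma 2 allows us to replace $\pi$ by $\pi*\gamma_s$, and so
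$$\Big|\int\zeta e^{i\xi x_j}\,d\pi\Big|\le C\big(sG+s^\alpha+e^{-s^2\xi^2/2}\big)\le C\varepsilon\ell^{-3\eta}\le C\ell^\eta.$$

Altogether,
$$\int(\mathcal C-\nabla h\cdot\nabla\varphi)\,d\pi=O(\ell^{\eta(1-\alpha)}\mathcal E).$$
The proposition follows from (14), (15), (6) and Lemma 5. $\square$

### The lower bound

For bounded $t$, the variance of $w$ under $p^{tw}$ is bounded below, because this density is comparable to $e^{-V}$. That variance is the derivative in $t$ of $\int w\,p^{tw}$. Since $w$ is Lipschitz,
$$W_1(p^{\kappa w},p)\ge c\kappa.\tag{21}$$

Take Family A, with $a$ a constant small enough that $p\in\mathcal P_\alpha$. The exponential factor in (19) lies between $e^{-13}$ and $1$.

For short steps, $(k_1,k_2,k_3)=(1,3,4)/\sigma$. Since $\operatorname{sh}t=1+t^2/6+\cdots$, formula (5) gives $\Gamma_\mu\asymp\tau^2/\sigma$. Hence $\kappa\asymp\tau^2\sigma^{3\alpha-1}=\mathcal E$.

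For long steps, we use formula (22) of Lemma 7. There $m_1=1/(e-1)$, all $m_i$ lie in $(0,1)$, and $\mu k_1k_2\ge3$. Therefore
$$\tfrac13m_1\mu k_1k_2k_3\le m_1k_3(\mu k_1k_2-2)\le4\Gamma_\mu\le C\mu k_1k_2k_3.$$
Hence $\Gamma_\mu\asymp\ell/\sigma^2$ and $\kappa\asymp\ell^{1+\alpha}\sigma^{2\alpha-2}=\mathcal E$.

In both cases $\kappa$ is bounded, since $\mathcal E\le\mathcal E_0$. Proposition 1 and (21) give
$$W_1(\nu,p)\ge c\,\mathcal E-C\sigma^{2\alpha}$$
for small $\ell$. Finally, if $\mu\ge\sigma^2/2$, then $\sigma^{2\alpha}\le4\sigma^{1-\alpha}\mathcal E$, so the terms $\sigma^{2\alpha}$ can be absorbed. $\square$

## Appendix C. Proof of Theorem 2

We use Family B. Here $\mathcal E\asymp\sigma^{3\alpha-1}$, and (19) becomes
$$\kappa=\sum_nA_n^3\omega_nH(\sigma\omega_n),\qquad H(t)=e^{-13t^2}\,\Gamma_{\lambda t^2}(1,3).$$
By (5) and (22), $H$ is positive and continuous, is $O(t^4)$ at zero, and decays faster than any power at infinity.

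Consider a nonresonant sum of three signed frequencies, and let $n$ be the largest index involved. If the total coefficient of $\omega_n$ is zero, then two terms cancel and the sum equals the third. So condition 2 needs checking only when this coefficient is a nonzero integer.

**Part (a).** Take $\omega_n=16^n$ and $A_n=a\omega_n^{-\alpha}$, with $a$ small. The sums to be checked have modulus at least $\omega_n-8\omega_{n-1}=\omega_n/2$. Moreover,
$$\kappa=a^3\sigma^{3\alpha-1}\sum_n(\sigma\omega_n)^{1-3\alpha}H(\sigma\omega_n)\asymp\sigma^{3\alpha-1}.$$
Indeed, the last sum is uniformly bounded, and it contains a term with $\sigma\omega_n\in[1,16]$. Since $\alpha\ge1/3$, the number $\kappa$ is bounded. Proposition 1 and (21) give the lower bound, and Theorem 1 gives the upper bound.

**Part (b).** Choose $R$ so that $B(0,R)$ contains the support of $w$. (Proposition 1 does not use $w\ne0$.) Select $\omega_n\in[e^{\sqrt n},e^{\sqrt{n+1}}]$ successively for $n\ge n_0$.

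At stage $n$ there are $O(n^2)$ sums to check. The values of $\omega_n$ that make one of them smaller than $c\,e^{\sqrt n}n^{-3}$ in modulus have total measure $O(c\,e^{\sqrt n}/n)$. The available interval has length at least $e^{\sqrt n}/(2\sqrt{n+1})$. For a small absolute constant $c$, we can therefore avoid all these values. Condition 2 then holds for every $\eta>0$.

Set
$$A_n^3\,\omega_n=\frac{\sqrt{n+1}-\sqrt n}{\int_0^\infty H(t)\,dt/t}.$$
Then $A_n=O(\omega_n^{-1/3})$, and an interval $[t,2t]$ contains $O(\log 2t)$ of the $\omega_n$. So condition 1 holds for every $\alpha<1/3$, with a constant $a$ that tends to zero as $n_0\to\infty$. Fix $n_0$ so large that $\|u\|_\beta\le\delta$.

Now $\kappa$ is a Riemann sum for $\int H(t)\,dt/t$ in the variable $\log t$, divided by that integral. As $\sigma\to0$, its mesh tends to zero on every bounded interval. The mesh is at most one everywhere, so the decay of $H$ controls the tails. Hence $\kappa\to1$.

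Apply Proposition 1 with $\alpha=0.33$. Then $3\alpha-1=-0.01$ and $\eta(1-\alpha)>0.018$, so
$$W_1(\nu,p^{\kappa w})=O(\sigma^{0.008}).$$
Since $W_1(p^{\kappa w},p^w)\to0$, the proof is complete. $\square$

## Appendix D. Lemmas used in the proofs

**Lemma 1.** *The function $U$ is regular, and $[U-(\log p)*\gamma_\sigma]=O(\sigma^\alpha)$. For $|x|\ge R+1$, we have $\Psi(x)=-\nabla V(x)+O(\sigma)$.*

*Proof.* For $|y-y'|\le2$ and all $z$, we have $p(y+z)\le p(y'+z)e^{C|y-y'|^\alpha}$. Averaging over $z$ gives $[U]=O(1)$.

Let $Z$ be standard Gaussian, and put $Y=\log p(x+\sigma Z)-\log p(x)$. Then $|Y|\le C\sigma^\alpha(1+|Z|)$, and
$$\nabla^np_\sigma(x)/p(x)=\sigma^{-n}\,\mathbb E\{\mathrm{He}_n(Z)e^Y\},$$
where $\mathrm{He}_n$ is the Hermite tensor. It has mean zero for $n\ge1$. Thus $p_\sigma/p=1+O(\sigma^\alpha)$ and $\nabla^np_\sigma/p_\sigma=O(\sigma^{\alpha-n})$, which proves regularity.

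Expanding $e^Y$ to first order shows that $U-(\log p)*\gamma_\sigma$ is $O(\sigma^{2\alpha})$ and has gradient $O(\sigma^{2\alpha-1})$. Its Hölder seminorm is therefore $O(\sigma^\alpha)$.

If $|x|\ge R+1$, then $u(x+\sigma Z)$ vanishes unless $\sigma|Z|\ge1$. So $|Y|\le C\sigma|Z|$ and $Y=-\sigma Z\cdot\nabla V(x)+O(\sigma^2|Z|^2)$. This gives the last claim. $\square$

**Lemma 2.** *For small $\sigma$ and $\mu$, the chain (2) converges in total variation, from every starting point, to a unique invariant law $\pi$. Under (6), each moment of $\pi$ is uniformly bounded. If $s^2\in2\mu\mathbb N$, then $\|\pi-\pi*\gamma_s\|_{TV}\le CsG$.*

*Proof.* Let $P$ be the transition operator, and let $\Lambda=(|x|-R-2)_+^n$ with $n\ge3$. By Taylor's formula and Lemma 1,
$$P\Lambda-\Lambda\le\mu\Psi\cdot\nabla\Lambda+C\mu(1+|x|)^{n-2}\le\mu(C-c|x|^{n-1})$$
for $|x|\ge R+1$. On the remaining ball, $P\Lambda$ is bounded. The transition density is positive and continuous, so the Foster–Lyapunov criterion gives the first claim (Meyn and Tweedie, 2009, Theorem 14.0.1).

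Under (6), we have $\mu G^2\le\varepsilon^2\le1$, so the displayed inequality holds everywhere. It implies $\int|x|^{n-1}d\pi\le C/c$ (ibid., Theorem 14.3.7).

Finally, start both the chain and the walk without drift from $\pi$, and run them for $N=s^2/(2\mu)$ steps. Their final laws are $\pi$ and $\pi*\gamma_s$. The relative entropy of their path laws is at most $N\mu\|\Psi\|_\infty^2/4$. Pinsker's inequality completes the proof. $\square$

**Lemma 3.** *We have $\nabla\cdot S=Q$ and $K_j*\Psi_i=O(\tau\ell^\alpha)$, and the bounds (11) hold.*

*Proof.* The operator $z\cdot\nabla_x$ acts on the integrand of $T$ as $d/dt$. By oddness of $K$,
$$(\nabla\cdot T)_j=-\tfrac12\int K_j(z)\,\Psi(x)\cdot\big(\Psi(x+z)-\Psi(x-z)\big)\,dz=Q_j.$$
Hence $\nabla\cdot S=MQ-(MQ-Q)=Q$.

*Short steps.* By (9), $\nabla^n(K_j*\Psi_i)=O(\tau\sigma^{\alpha-n})$, which gives the bounds on $Q$. Since $\int|z||K|=O(\mu)$, we have $\nabla^nT=O(\tau\sigma^{2\alpha-n})$. The bounds on $\nabla^nS$ and $[S]$ follow.

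By (9), both $MT-T$ and $K_l*Q_j$ are $O(\tau^2\sigma^{2\alpha})$. Expand the product in the definition of $T$ around $z=0$. The linear term integrates to zero by parity, so (8) gives
$$T=\tfrac\mu4|\Psi|^2I+O(\tau^2\sigma^{2\alpha}).$$
This proves the bound on $S^\circ$.

*Long steps.* Integration by parts and (7) give
$$K_j*\partial_iU(x)=\int\partial_iK_j(z)\big(U(x-z)-U(x)\big)\,dz=O(\ell^\alpha).$$
There is no boundary term at zero, because the increment vanishes there. The same argument applies to $\sigma^n\nabla^nU$, whose Hölder seminorm is bounded. This proves the bounds on $Q$, and hence $\nabla^n(K_l*Q_j)=O(G\ell^{1+\alpha}\sigma^{-n})$.

Splitting the integral at $|z|=2|y|$ and using (7) gives $\|K(\cdot+y)-K\|_1\le C|y|^\alpha\ell^{1-\alpha}$. Therefore $[K_l*Q_j]=O(G\ell)$.

It remains to treat $MT$. A change of variables gives
$$MT_{lj}(x)=-\tfrac12\iint N_{lj}(x-y,z)\,\Psi(y)\cdot\Psi(y-z)\,dz\,dy,$$
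where $N_{lj}(y',z)=z_lK_j(z)\int_0^1M(y'+tz)\,dt$. Integrate by parts in $z$ as above. We have
$$\int|\nabla_zN(y',z)|\,dy'\le C\big(|K|+|z||\nabla K|+|z||K|/\ell\big),$$
so (7) yields $MT=O(G\ell^{1+\alpha})$. Each derivative in $x$ falls on $M$ and costs a factor $1/\ell$. In particular, $[MT]=O(G\ell)$. Since $\tau=1$, all of (11) follows. $\square$

**Lemma 4.** *For admissible $f$ with $\int fq=0$, equation (12) has a smooth solution such that, for every $n\ge1$,*
$$|\varphi(x)|+|\nabla\varphi(x)|+[\nabla\varphi]_{B(x,1)}+\sigma^{n-\alpha}|\nabla^{n+1}\varphi(x)|\le C_n(1+|x|)^2.$$

*Proof.* The condition on $x\cdot\nabla V$ implies a Poincaré inequality for $e^{-V}$ (Bakry et al., 2008). The ratio $q/e^{-V}$ is bounded above and below, so $q$ satisfies such an inequality with a uniform constant. Also, $S$ is uniformly small and $|f|\le C(1+|x|)$.

The Lax–Milgram theorem gives a solution with bounded norm in $H^1(q)$, which is smooth by elliptic regularity. By the local boundedness estimate (GT, Theorem 8.17), it is uniformly bounded on each fixed ball.

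The operator in (12) can be written as
$$\mathcal A=(I-S):\nabla^2+b\cdot\nabla,\qquad b=(I-S)^T(\Psi+\nabla h)-Q.$$
For $|x|\ge R+1$, Lemmas 1 and 3 give $Q=O(\ell^\alpha)$ and $b=-\nabla V+o(1)$. Hence $\mathcal A|x|^2\le-c|x|$ outside a fixed ball.

Take $\Lambda=C(1+|x|^2)$ so large that $|\varphi|\le\Lambda$ inside this ball and $\mathcal A(\pm\varphi-\Lambda)\ge0$ outside it. Testing the latter inequality against $(\pm\varphi-\Lambda)_+\in H^1(q)$ shows that this function has zero gradient. It therefore vanishes, so $|\varphi|\le\Lambda$ everywhere.

On $B(x,2)$, the matrix $q(I-S)/q(x)$ is uniformly elliptic and has bounded Hölder norm. For such coefficients, the interior $C^{1,\alpha}$ norm of a solution is bounded by the supremum norms of the solution and of the right-hand side (GT, Theorem 8.32). This gives the bounds on $\nabla\varphi$ and $[\nabla\varphi]$.

Consequently,
$$\hat\varphi(z)=\sigma^{-1-\alpha}\big(\varphi(x+\sigma z)-\varphi(x)-\sigma z\cdot\nabla\varphi(x)\big)$$
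is at most $C(1+|x|)^2$ in modulus on the unit ball. It solves
$$(I-S):\nabla^2\hat\varphi+\sigma b\cdot\nabla\hat\varphi=\sigma^{1-\alpha}\big(f-b\cdot\nabla\varphi(x)\big),$$
where $S$, $b$ and $f$ are evaluated at $x+\sigma z$. By Lemma 1 and (11), the coefficients and all their derivatives in $z$ are bounded. The right-hand side and its derivatives are $O((1+|x|)^2)$. Interior Schauder estimates (GT, Chapter 6) give the remaining bounds. $\square$

**Lemma 5.** *Suppose that $\int f\,d\pi-\int fq=O(A)$ for admissible $f$, with a constant depending on $f$ only through its admissibility constants. Then $W_1(\nu,p^h)=O(A+G\ell^2)$.*

*Proof.* Choose $s\asymp\ell$ with $s\ge\sigma$ and $s^2\in2\mu\mathbb N$. Convolution with $\gamma_s$ changes both $\pi$ and $q$ by $O(G\ell)$ in total variation. This follows from Lemma 2 and from $\|\nabla q\|_1=O(G)$.

For a 1-Lipschitz $f$, put $f_1=f-f*\gamma_s$, so that $\|f_1\|_\infty=O(\ell)$. Then
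$$\int f\,d(\pi-q)=\int(f+f_1)*\gamma_s\,d(\pi-q)+O(G\ell^2).$$
The new integrand is admissible, so $W_1(\pi,q)=O(A+G\ell^2)$.

The drift in (3) moves each point by $O(G\ell^2)$, and convolution does not increase $W_1$. With $t^2=2\bar\mu-\sigma^2$, we get $W_1(\nu,q*\gamma_t)=O(A+G\ell^2)$.

For any density $\rho$, the heat equation gives
$$W_1(\rho*\gamma_t,\rho)\le\int_0^ts\,\|\nabla(\rho*\gamma_s)\|_1\,ds.$$
Thus $W_1(q*\gamma_t,q)=O(G\ell^2)$. Similarly, Lemma 1 gives $W_1(p_\sigma,p)=O(\sigma^{1+\alpha})=O(G\ell^2)$.

Finally, $e^h$ and $fe^h$ are uniformly Lipschitz when $f$ is 1-Lipschitz and $f(0)=0$. Hence $W_1(q,p^h)\le CW_1(p_\sigma,p)$, and the triangle inequality completes the proof. $\square$

**Lemma 6.** *In the setting of Proposition 1, let $\Omega_j(y)=\partial_j\varphi(y)+v_jW_j(y_j)$. Then*
$$\|U-W\|_x+\|\Omega\|_x=O(\ell^{2\eta}).$$

*Proof.* Put $r=\sqrt\ell$, $B=B(x,r)$ and $\delta=\ell^{4\eta}$. Each of $\varepsilon$, $r^\alpha$, $r^{1-\alpha}$ and $(\ell/r)^{1-\alpha}$ is $O(\delta)$.

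The function $u-u^x$ is a sum of $2d$ products. Each consists of a Lipschitz function vanishing at $x$ and a bounded Hölder function. For $y,y'\in B$, its increment between $y+\sigma Z$ and $y'+\sigma Z$ is therefore at most
$$C|y-y'|+C(r+\sigma|Z|)|y-y'|^\alpha.$$
Averaging over a standard Gaussian $Z$ gives $[u*\gamma_\sigma-W]_B=O(\delta)$. Together with Lemma 1 and the Lipschitz bound on $V$, this yields $[U-W]_B=O(\delta)$.

Let $\mathsf a=q(I-S)/q(x)$. On $B$, expansion of the exponential and (11) give
$$\mathsf a-I=O(r^\alpha),\qquad[\mathsf a]_B=O(1),\qquad[\mathsf a-WI]_B=O(\delta).$$
Thus the vector field
$$\Theta=(\mathsf a-I)\nabla\varphi-Wv=(\mathsf a-I)\Phi+(\mathsf a-I-WI)v$$
satisfies $[\Theta]_B=O(\delta)$.

The field $\Omega$ is a gradient, so we can write $\Omega-\Omega(x)=\nabla\psi$ with $\psi(x)=0$. Then $\psi=O(r^{1+\alpha})$ on $B$, and (12) gives
$$\Delta\psi=fq/q(x)-\nabla\cdot\Theta.$$
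Let $\psi_1$ solve this equation on $B$ with zero boundary values. The rescaled $C^{1,\alpha}$ estimate for the Dirichlet problem (GT, Theorems 8.16 and 8.33) states that
$$[\nabla\psi_1]_B\le C\big([\Theta]_B+r^{1-\alpha}\sup_B|fq/q(x)|\big)=O(\delta).$$
The difference $\psi-\psi_1$ is harmonic, and it is $O(r^{1+\alpha})$ by the maximum principle. Its Hessian is therefore $O(r^{\alpha-1})$ on $B(x,r/2)$. For $|y-x|\le r/4$, we conclude that
$$[U-W]_{B(y,\ell)}+[\Omega]_{B(y,\ell)}=O(\delta).$$

Both $U-W$ and $\Omega$ are regular. On $B(y,\sigma)$, interpolate between their oscillation, which is $O(\delta\sigma^\alpha)$, and their eighth derivatives, which are $O(\sigma^{\alpha-8})$. Their derivatives of orders $1\le n\le4$ are then $O(\delta^{1/2}\sigma^{\alpha-n})$.

For $|y-x|>r/4$, we use regularity alone. The bounds of Lemma 4 grow quadratically, while the weight in $\|\cdot\|_x$ has exponent $-3$. These points therefore contribute $O(\ell/r)=O(\delta)$. $\square$

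**Lemma 7.** *For a triad as in Section 3.2.1, put $m_i=m(\mu k_i^2)$. Then $J[W]=a_1a_2a_3\Gamma_\mu$, where*
$$4\Gamma_\mu=\mu k_1k_2k_3(m_1+m_2+m_3)+2(k_1m_2m_3+k_2m_1m_3-k_3m_1m_2).\tag{22}$$
*This expression agrees with (5).*

*Proof.* Take the arguments $k_1t,k_2t,k_3t$ in this order. The products $\cos\cos\cos$, $\sin\cos\sin$ and $\cos\sin\sin$ have mean $1/4$, and $\sin\sin\cos$ has mean $-1/4$. Hence
$$\langle W'(MW)^2\rangle=\tfrac12a_1a_2a_3(k_3m_1m_2-k_1m_2m_3-k_2m_1m_3),$$
$$\langle W'^2MW'\rangle=-\tfrac12a_1a_2a_3k_1k_2k_3(m_1+m_2+m_3).$$
Substitution in (4) gives (22).

Now put $e_i=e^{\mu k_i^2}$, so that $1/m_i=(e_i-1)/(\mu k_i^2)$. Expanding (22) and using $k_3=k_1+k_2$, we find
$$\begin{aligned}\frac{4\mu k_1k_2k_3}{m_1m_2m_3}\,\Gamma_\mu&=k_1^2(e_2e_3-e_1)+k_2^2(e_1e_3-e_2)+k_3^2(e_1e_2-e_3)\\&=2\sqrt{e_1e_2e_3}\,\big(k_1^2\sinh(\mu k_2k_3)+k_2^2\sinh(\mu k_1k_3)-k_3^2\sinh(\mu k_1k_2)\big).\end{aligned}$$
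Since $m_i\sqrt{e_i}=1/\operatorname{sh}(\mu k_i^2/2)$, this is (5). $\square$
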